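\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\what}{\widehat{w}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Sharp Lower Bounds on Condition Numbers\\
in Kernel-based Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A density ratio can be estimated by minimizing a convex loss over a reproducing
kernel Hilbert space (M-estimation), or by minimizing the norm of the gradient
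of that loss (kernel mean matching). Kanamori, Suzuki and Sugiyama proved that
the first problem has the better conditioned Hessian for the squared loss, and
conjectured that this remains true in some sense for every loss. In this paper,
we show that the inequality can fail and determine by how much. For $n$ samples,
any kernel with constant diagonal and any loss, the condition number of the
M-estimator exceeds the condition number $\kappa$ of kernel mean matching by at
most $\min\{\kappa^{7/6},(4n/27)^{1/6}\kappa,n^{3/2}\}$. Each term is
asymptotically attained, including its constant. For the Gaussian kernel on
$\R^p$, the worst ratio of the two condition numbers over all sample sizes is
$(3/2)^{p/4}$ up to a factor $O(p)$. This follows from an inequality between the
extreme eigenvalues of Gaussian Gram matrices, which we derive from reverse
hypercontractivity. We also give equally sharp limits on how far any loss can
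reduce the condition number below that of the Gram matrix.
\end{abstract}

\section{Introduction}

Density ratios serve as importance weights under covariate shift and as a means
of estimating divergences. Kernel methods that estimate them directly include
\emph{kernel mean matching} (KMM) \citep{huang07}, M-estimators based on
$f$-divergences \citep{nguyen08}, and the least-squares method KuLSIF
\citep{kss09}. Different formulations may have the same solution and still
differ greatly in how easily that solution is computed.

\citet{kss09} compared these methods through the condition numbers $\kappa$ of
their Hessian matrices; see also \citet{kss13}. With $K$ the Gram matrix, they
proved for the squared loss that
\begin{equation}\label{eq:chain}
 \kappa(K)\ \le\ \kappa(H_{\psi\text{-div}})\ \le\ \kappa(H_{\psi\text{-KMM}}).
\end{equation}
Here $H_{\psi\text{-div}}$ is the Hessian of the M-estimator with loss $\psi$,
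and $H_{\psi\text{-KMM}}$ is that of the corresponding inductive KMM. For a
general loss the three matrices do not commute, and only upper bounds on the
condition numbers were compared. Remark~7 of \citet{kss09} conjectures that the
second inequality nevertheless holds ``in some sense''. We know of no published
resolution.

The closest results elsewhere concern diagonal preconditioning. For a positive
definite matrix of order $n$ with unit diagonal, diagonal scaling can reduce the
condition number by at most a factor $n$ \citep{sluis69}, and at best to its
square root \citep{jambulapati20}. The Hessians above also depend on a diagonal
matrix, but they are not diagonal scalings of $K$. For Gaussian Gram matrices,
the smallest eigenvalue is usually bounded in terms of the separation of the
points \citep{wendland05,wenzel24}. We need a direct relation between the two
extreme eigenvalues, with the exact exponential dependence on the dimension.

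In this paper, we determine how far each inequality in \eqref{eq:chain} can
fail. We first prove a lower bound on each of the two Hessian condition numbers,
valid for every loss, sample and regularization parameter. The bound is
asymptotically exact, uniformly over the whole range of condition numbers. We
then show that for the Gaussian kernel on $\R^p$ the two inequalities fail by
worst-case factors $2^{p/2}$ and $(3/2)^{p/4}$, up to polynomial factors in $p$.
Finally, we attain the worst orders in $n$ with independent samples, the
Gaussian kernel and the Kullback--Leibler (KL) loss. One of these examples also
gives the order of the largest possible advantage of an M-estimator over KuLSIF.

Section~\ref{sec:setting} introduces the estimators and their Hessians.
Section~\ref{sec:general} treats general kernels, Section~\ref{sec:gauss} treats
the Gaussian kernel, and Section~\ref{sec:conclusions} concludes. The theorems
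are proved in the appendices.

\section{Density Ratio Estimators and Their Hessians}\label{sec:setting}

We recall the setting of \citet{kss09} and put the Hessians in a common form.

\subsection{Formulation and Notations}

The ratio $dQ/dP$ is to be estimated from independent samples
$X_1,\ldots,X_n\sim P$ and $Y_1,\ldots,Y_m\sim Q$. Let $\HC$ be the reproducing
kernel Hilbert space of a kernel $k$. We assume that $k(x,x)=1$ and that the
Gram matrix $K=(k(X_i,X_{i'}))$ is positive definite. Any kernel with constant
diagonal, in particular any translation-invariant kernel, can be normalized in
this way by rescaling the regularization parameter.

For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive
semidefinite, and $\kappa(A)=\lmax(A)/\lmin(A)$. The vector of ones is $\one$.
The letters $c$ and $C$ denote positive absolute constants that may change from
line to line, and $a\asymp b$ means $cb\le a\le Cb$.

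\subsection{M-estimator and Kernel Mean Matching}

Let $\lambda>0$, and let $\psi$ be convex and twice continuously differentiable
on an open interval. The M-estimator minimizes
\[
 L_\psi(w)=\frac1n\sum_{i=1}^n\psi(w(X_i))-\frac1m\sum_{l=1}^m w(Y_l)
 +\frac\lambda2\|w\|_\HC^2,
\]
and the inductive KMM minimizes $\frac12\|\nabla L_\psi(w)\|_\HC^2$. We assume
that $L_\psi$ has a stationary point $\what$, which then solves both problems.
Both are optimized over $\alpha\in\R^n$ in
\[
 w=\sum_{i=1}^n\alpha_ik(\cdot,X_i)+\frac1{m\lambda}\sum_{l=1}^mk(\cdot,Y_l).
\]
For such $w$ we have $\nabla L_\psi(w)=\sum_ie_ik(\cdot,X_i)$, where
$e_i=\psi'(w(X_i))/n+\lambda\alpha_i$. Thus the gradient of $L_\psi$ in $\alpha$
is $Ke$, and the KMM loss is $\frac12e^\top Ke$. At $\what$, the vector $e$
vanishes and has Jacobian $\lambda(I+DK)$, where
\[
 D=\diag(d_1,\ldots,d_n),\qquad d_i=\frac{\psi''(\what(X_i))}{n\lambda}\ge0.
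\]
Hence $H_{\psi\text{-div}}=\lambda H_1$ and $H_{\psi\text{-KMM}}=\lambda^2H_2$,
where
\[
 H_j=K(I+DK)^j=K^{1/2}\big(I+K^{1/2}DK^{1/2}\big)^jK^{1/2},\qquad j=0,1,2.
\]
Note that $K=H_0\preceq H_1\preceq H_2=H_1K^{-1}H_1$. We write
\[
 \kappa_j=\kappa(H_j),\qquad \rho_1=\kappa_0/\kappa_1,\qquad
 \rho_2=\kappa_1/\kappa_2.
\]
The chain \eqref{eq:chain} says that $\rho_1\le1$ and $\rho_2\le1$, and the
conjecture concerns $\rho_2$. KuLSIF is the case $\psi(z)=z^2/2$, for which
\begin{equation}\label{eq:kulsif}
 \kappa(H_{\rm KuLSIF})=\kappa_0\,\kappa(K/n+\lambda I)\le(1+1/\lambda)\kappa_0.
\end{equation}
The KL loss is $\psi(z)=-1-\log(-z)$, $z<0$.

We call $(K,D)$ \emph{admissible} if $K$ is positive definite with unit diagonal
and $D$ is diagonal and non-negative.

\begin{example}\label{ex:small}
Let $K$ be the direct sum of $0.72I_{12}+0.28\one\one^\top$ and
$0.5I_2+0.5\one\one^\top$. Let $d_i=0$ on the first block and $d_i=0.4$ on the
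second. On the first block, every $H_j$ has eigenvalues $0.72$ and $4.08$. On
the second, the eigenvalues of $H_0,H_1,H_2$ are $\{0.5,1.5\}$, $\{0.6,2.4\}$
and $\{0.72,3.84\}$. Therefore
\[
 \kappa_0=8.16\ >\ \kappa_1=6.8\ >\ \kappa_2=17/3,
\]
and both inequalities in \eqref{eq:chain} are reversed.
\end{example}

\section{Condition Number Analysis for General Kernels}\label{sec:general}

In Example~\ref{ex:small}, the curvature of the loss raises the smallest
eigenvalue and leaves the largest one unchanged. In this section, we determine
how much can be gained in this or any other way.

\subsection{Lower Bounds}

For $\kappa\ge1$ and $j\in\{1,2\}$, define
\[
 B(n,\kappa)=\frac{n\kappa}{n+\kappa-1},\qquad
 \Phi_j(n,\kappa)=\frac{B(n,\kappa)}{\kappa}\big(B(n,\kappa)^{1/j}-1\big).
\]

\begin{theorem}[Comparison of Condition Numbers]\label{thm:main}
For every admissible pair of order $n$ and for $j\in\{1,2\}$,
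\[
 \rho_j^{\,j}(\rho_j-1)\ \le\ \Phi_j(n,\kappa_j).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It uses operator monotonicity to
enclose $K$ and $H_{j-1}$ between diagonal matrices, so that it no longer
matters whether $K$ and $D$ commute.

\begin{theorem}[Sharpness]\label{thm:sharp}
For $j\in\{1,2\}$, $n\ge9$ and every $\kappa>1$, there is an admissible pair of
order $n$ with $\kappa_j=\kappa$ and
\[
 \rho_j^{\,j}(\rho_j-1)\ \ge\ \big(1-Cn^{-1/2}\big)\,\Phi_j(n,\kappa).
\]
For every $\lambda>0$, this pair arises at the solution of an M-estimator with a
smooth convex loss.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The two theorems have the following
explicit consequence.

\begin{corollary}\label{cor:explicit}
Every admissible pair of order $n$ satisfies
\begin{align}
 \kappa_1-\kappa_2&\le
 \min\big\{\kappa_2^{7/6},\ (4n/27)^{1/6}\kappa_2,\ n^{3/2}\big\},
 \label{eq:cor2}\\
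 \kappa_0-\kappa_1&\le
 \min\big\{\kappa_1^{3/2},\ (n/4)^{1/2}\kappa_1,\ n^{2}\big\}.
 \label{eq:cor1}
\end{align}
Each of the six bounds is attained up to a factor $1+o(1)$ by some sequence of
admissible pairs with $n\to\infty$.
\end{corollary}

\begin{proof}
We may assume $\rho_j>1$. Put $B=B(n,\kappa_j)$ and $t=B/\kappa_j$. Then
$B\le\min\{n,\kappa_j\}$ and $B-1=(n-1)(1-t)$. Since $(B^{1/j}-1)^j\le B-1$,
Theorem~\ref{thm:main} gives
\[
 (\rho_j-1)^{j(j+1)}\le t^j(B-1)\le
 \min\Big\{\kappa_j,\ \frac{j^j\,n}{(j+1)^{j+1}}\Big\}.
\]
It also gives $(\rho_j-1)\kappa_j\le B^{1+1/j}\le n^{1+1/j}$. These are the
stated bounds. For sharpness, apply Theorem~\ref{thm:sharp} with
$\kappa=\sqrt n$, $\kappa=n/j$ and $\kappa=n^3$, respectively.
\end{proof}

Thus the conjectured inequality is true up to an additive error $n^{3/2}$, and
$7/6$ is the smallest exponent $s$ for which $\kappa_1\le C\kappa_2^s$ always
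holds.

\begin{remark}
Theorem~5 of \citet{kss09} bounds $\kappa_1$ from above by a multiple of
$\kappa(K)$. Its lower bound is at most of the order of
$\max_i\psi''(\what(X_i))$, which is $O_p(n)$ under the moment assumption made
there. By \eqref{eq:cor1}, $\kappa_1\ge\kappa(K)-n^2$ holds for every sample and
every loss. Once $\kappa(K)$ is much larger than $n^2$, no choice of divergence
can remove the ill-conditioning of the Gram matrix.
\end{remark}

\begin{remark}
Without the assumption on the diagonal there is no such comparison. Take
$K=\diag(1,t)$ and $D=\diag(0,d)$ with $0<t<1$ and $t(1+dt)^2=1$. Then
$\kappa_2=1$, while $\kappa_1=t^{-1/2}$ is unbounded.
\end{remark}

\subsection{A Sufficient Condition for the Conjecture}

The error terms disappear for large $n$ if the kernel is bounded below, as in
the probabilistic analysis of \citet{kss09}.

\begin{proposition}\label{prop:positive}
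Let $(K,D)$ be admissible. If all entries of $K$ are at least
$\sqrt\varepsilon$ and $\lmin(K)\le\varepsilon$, then
$\kappa_0\le\kappa_1\le\kappa_2$.
\end{proposition}

\begin{proof}
Let $v\ge0$ be a unit eigenvector for $\lmax(K)$. For each $i$,
$(Kv)_i^2\ge\varepsilon(\one^\top v)^2\ge\varepsilon v^\top Kv$, and so
$\lmax(H_1)\ge v^\top H_1v\ge\lmax(K)(1+\varepsilon\Tr D)$. Testing $H_1$ on an
eigenvector for $\lmin(K)$ gives
$\lmin(H_1)\le\lmin(K)(1+\varepsilon\Tr D)$. Hence $\kappa_1\ge\kappa_0$.
Testing $H_2=H_1K^{-1}H_1$ on the two extreme eigenvectors of $H_1$ gives
$\kappa_2\ge\kappa_1^2/\kappa_0\ge\kappa_1$.
\end{proof}

For a fixed continuous kernel with $k\ge\sqrt\varepsilon$ on a compact metric
space, every sufficiently large sample contains two points with
$k\ge1-\varepsilon$. Then $\lmin(K)\le\varepsilon$, and \eqref{eq:chain} holds.

\section{Condition Number Analysis for the Gaussian Kernel}\label{sec:gauss}

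Theorem~\ref{thm:sharp} uses a kernel and a loss chosen for the purpose. We now
fix the kernel to be $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ on $\R^p$, and all
our examples use the KL loss.

\subsection{Worst-case Evaluation}

A large $\rho_j$ requires a subset of the sample whose Gram matrix has a large
top eigenvalue and no very small one. The dimension limits this as follows.

\begin{theorem}[Extreme Eigenvalues]\label{thm:eig}
Every Gaussian Gram matrix of points in $\R^p$ satisfies
\[
 \lmax(K)\,\lmin(K)^j\ \le\ (1+1/j)^{(j+1)p/2},\qquad j\in\{1,2\}.
\]
For each $j$ and $p$, there is a finite set of points for which the left-hand
side is at least $c\,p^{-2(j+1)}$ times the right-hand side.
\end{theorem}

That is, $\lmax\lmin\le2^p$ and $\lmax\lmin^2\le(27/8)^{p/2}$, and both bases
are optimal. The proof is in Appendix~\ref{app:eig}.

Let $R_j(p)$ be the supremum of $\rho_j$ over all $n$, all Gaussian Gram
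matrices of $n$ distinct points in $\R^p$, and all non-negative diagonal $D$.

\begin{theorem}[Worst-case Evaluation]\label{thm:dim}
For every $p\ge1$,
\begin{align*}
 c\,p^{-1}(3/2)^{p/4}&\le R_2(p)\le1+2\,(3/2)^{p/4},\\
 c\,p^{-2}\,2^{p/2}&\le R_1(p)\le1+2\cdot2^{p/2}.
\end{align*}
For every $\sigma>0$ and $0<\lambda\le1$, each lower bound is achieved at the
solution of the KL estimator on a suitable data set.
\end{theorem}

The proof is in Appendix~\ref{app:dim}. In a fixed dimension, the conjecture is
therefore true up to a constant that does not depend on the sample, the kernel
width, the loss or $\lambda$. For $p=10$, the dimension used in the experiments
of \citet{kss09}, we always have $\kappa_1\le6.6\,\kappa_2$.

\subsection{Probabilistic Evaluation}

Next we show that the worst orders in $n$ can occur for typical samples. By
\eqref{eq:kulsif} and \eqref{eq:cor1}, every M-estimator satisfies
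\begin{equation}\label{eq:versus}
 \kappa(H_{\rm KuLSIF})\le(1+1/\lambda)(1+\sqrt n/2)\,\kappa_1
\end{equation}
on every sample, when both methods use the same kernel and the same $\lambda$.
This compares the Hessians at the solution, whereas the min-max theorem of
\citet[Theorem~4]{kss09} takes a supremum over $w\in\HC$.

\begin{theorem}[Probabilistic Evaluation]\label{thm:iid}
Consider the Gaussian kernel and the KL loss, with $m=n$ and
$1/n\le\lambda=\lambda_n\to0$. For each of the following statements, there are
distributions $P_n$ and $Q_n\ll P_n$ on Euclidean spaces under which it holds
with probability tending to one:
\begin{enumerate}
\item[(a)] $\kappa_1\asymp n^{7/6}$ and $\kappa_2\asymp n$.
\item[(b)] $\kappa_0\asymp n^{3/2}$, $\kappa_1\asymp n$ and
$\kappa(H_{\rm KuLSIF})\asymp n^{3/2}/\lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:iid}. Up to constants, (a) attains the first
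two bounds of \eqref{eq:cor2}, and (b) attains \eqref{eq:versus} and the first
two bounds of \eqref{eq:cor1}. The distributions depend on $n$. This is
unavoidable, since Theorem~\ref{thm:dim} forces the dimension to be at least
$c\log n$.

\section{Conclusions}\label{sec:conclusions}

The ordering of condition numbers known for the squared loss does not extend to
general $f$-divergences. Kernel mean matching can be better conditioned than the
M-estimator by a factor $(1+o(1))(4n/27)^{1/6}$, and an M-estimator can be
better conditioned than KuLSIF by a factor of order $\sqrt n/\lambda$. Neither
factor can be increased. The conjecture of \citet{kss09} does hold up to the
additive term $n^{3/2}$, and for the Gaussian kernel up to a factor that depends
only on the dimension. We found the exponential rate of that factor. Its
polynomial correction remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

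Fix $j\in\{1,2\}$, and let $a=\lmin(H_j)$ and $b=\lmax(H_j)$. For $t\ge0$, let
$z(t)\ge1$ be the solution of $z^j(z-1)=t$. The function $z$ is continuous and
increasing.

\begin{lemma}\label{lem:diag}
For $0\le l<j$,
\[
 a\,z(aD)^{l-j}\ \preceq\ H_l\ \preceq\ b\,z(bD)^{l-j}.
\]
\end{lemma}

\begin{proof}
The function $f_l(t)=t\,z(t)^{l-j}$ maps $x(1+x)^j$ to $x(1+x)^l$. We claim that
it is operator monotone on $(0,\infty)$. This is a special case of results of
\citet{uchiyama03,uchiyama08}, and we include a short proof.

The function $s(t)=\sqrt{t+1/4}-1/2$ is operator monotone because the square
root is. For $j=1$ we have $f_0=s$. For $j=2$ we have $f_0=s\circ f_1$, and
$f_1(t)\le t$ is the only positive fixed point of the increasing map
$u\mapsto\sqrt{t\,s(u)}$. Since $s(t)\le t$, the iterates $u_0(t)=t$,
$u_{r+1}(t)=\sqrt{t\,s(u_r(t))}$ decrease to $f_1(t)$. Each $u_r$ is operator
monotone, because the matrix geometric mean is monotone in both arguments and
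equals $(AA')^{1/2}$ for commuting $A,A'$ \citep[Chapter~4]{bhatia07}. The claim
follows in the limit.

By continuity we may assume that all $d_i$ are positive. With
$W=D^{1/2}KD^{1/2}$, we have $D^{1/2}H_lD^{1/2}=W(I+W)^l$ for every $l$. In
particular $aD\preceq W(I+W)^j\preceq bD$. Applying $f_l$ and multiplying by
$D^{-1/2}$ on both sides gives the result.
\end{proof}

Let $v$ be a unit eigenvector for $\lmax(H_{j-1})$, and define
\begin{equation}\label{eq:params}
 y=\frac{b}{\lmax(H_{j-1})}\ge1,\qquad \eta=\frac a{y^j},\qquad
 \beta=\frac b{y^j}=\kappa_j\eta,\qquad z_i=z(ad_i).
\end{equation}

\begin{lemma}\label{lem:key}
The following statements hold.
\begin{enumerate}
\item[(i)] $K\succeq E$, where $E=\eta\diag\big((y/z_i)^j\big)$.
\item[(ii)] $K\succeq\beta vv^\top$.
\item[(iii)] $\sum_iv_i^2z_i\le y$.
\item[(iv)] If $\rho_j\ge1$, then
$\rho_j^{\,j}(\rho_j-1)\le\eta(\beta^{1/j}-1)$.
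\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) is Lemma~\ref{lem:diag} with $l=0$. For the next two, recall that
if $A$ is positive definite and $t>0$, then $A\succeq tvv^\top$ is equivalent to
$v^\top A^{-1}v\le1/t$.

If $j=1$, then $\beta=\lmax(K)$ and (ii) is immediate. If $j=2$, then
$b\ge v^\top H_1K^{-1}H_1v=(b/y)^2\,v^\top K^{-1}v$, which is (ii).

Lemma~\ref{lem:diag} gives $(b/y)vv^\top\preceq H_{j-1}\preceq b\,z(bD)^{-1}$.
Hence $v^\top z(bD)v\le y$, and (iii) follows since $a\le b$.

We turn to (iv) and write $\rho=\rho_j$. By (iii), some $z_i$ is at most $y$, so
(i) and $K_{ii}=1$ imply $\eta\le1$. The diagonal entries of
$K\preceq b\,z(bD)^{-j}$ give $z(bd_i)\le b^{1/j}$, that is,
\begin{equation}\label{eq:dmax}
 d_i\le b^{1/j}-1\qquad\text{for all }i.
\end{equation}
Lemma~\ref{lem:diag} also gives $\lmin(H_{j-1})\ge a/\max_iz_i$. Therefore
$1\le\rho y=a/\lmin(H_{j-1})\le\max_iz_i$. By the definition of $z_i$ and
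\eqref{eq:dmax},
\[
 (\rho y)^j(\rho y-1)\le a\,(b^{1/j}-1).
\]
Dividing by $y^j$ and rearranging, we obtain
$y(\rho^{j+1}-\eta\beta^{1/j})\le\rho^j-\eta$. The right-hand side is
non-negative and $y\ge1$. Hence $\rho^{j+1}-\eta\beta^{1/j}\le\rho^j-\eta$,
which is (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Phi_j\ge0$, we may assume $\rho_j\ge1$. A positive semidefinite matrix
of order $n$ is dominated by $n$ times its diagonal part. Applying this to $K-E$
gives $K\preceq nI-(n-1)E$. By Jensen's inequality and (iii),
\[
 v^\top Ev=\eta y^j\sum_iv_i^2z_i^{-j}
 \ge\eta y^j\Big(\sum_iv_i^2z_i\Big)^{-j}\ge\eta.
\]
Together with (ii), this yields $\beta\le v^\top Kv\le n-(n-1)\eta$. As
$\eta=\beta/\kappa_j$, we conclude that $\beta\le B(n,\kappa_j)$. The right-hand
side of (iv) equals $\beta(\beta^{1/j}-1)/\kappa_j$. It is non-negative, so
$\beta\ge1$, and it is increasing in $\beta\ge1$. This proves the theorem.
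\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use a direct sum of two equicorrelated blocks. A matrix of this shape was
used by \citet{jambulapati20} for diagonal scaling.

\begin{proof}
Let $r=\lceil\sqrt n\,\rceil$ and $N=n-r$, so that $N\ge r\ge3$. Put
$\beta=B(N,\kappa)$ and $\eta=\beta/\kappa$. The first block of $K$ is
$\eta I_N+(1-\eta)\one\one^\top$, whose eigenvalues are $\beta$ and $\eta$. On
this block we set $d_i=0$. The second block is
\[
 \omega I_r-(\omega-1)\one\one^\top,\qquad\omega=1+\frac{1-\delta}{r-1},
\]
whose eigenvalues are $\delta$, with eigenvector $\one$, and $\omega$. On this
block we set $d_i=d$. The numbers $d\ge0$ and $\delta\in(0,\eta]$ are chosen so
that
\begin{equation}\label{eq:match}
 \delta(1+d\delta)^j=\eta,\qquad\omega(1+d\omega)^j=\beta.
\end{equation}
To see that this is possible, let the first equation define $\delta$ as a
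continuous function of $d$. The left-hand side of the second equation tends to
infinity with $d$. At $d=0$ it equals $1+(1-\eta)/(r-1)$, which is at most
$1+(N-1)(1-\eta)=\beta$.

By \eqref{eq:match}, the eigenvalues of $H_j$ are $\beta$ and $\eta$, so
$\kappa_j=\kappa$. The extreme eigenvalues of $H_{j-1}$ are $\beta$ and
$\eta/(1+d\delta)$. Hence $\rho_j=1+d\delta$ and
$\rho_j^{\,j}(\rho_j-1)=\eta d$.

We now bound $d$ from below. From \eqref{eq:match} we have
$\delta\ge\eta/\beta=1/\kappa$. Since $1-1/\beta=(1-1/N)(1-1/\kappa)$, it
follows that
\[
 \omega-1\le\frac{2(1-1/\beta)}{r-1}\le\frac{2j(1-\beta^{-1/j})}{r-1}.
\]
Using $\omega^{-1/j}\ge1-(\omega-1)/j$ and $\omega\le r/(r-1)$, we get
\[
 d=\frac{(\beta/\omega)^{1/j}-1}{\omega}\ge\Big(1-\frac3r\Big)(\beta^{1/j}-1).
\]
Thus $\eta d\ge(1-3/r)\Phi_j(N,\kappa)$. With $B=B(n,\kappa)\ge\beta$, we have
$\beta/B\ge N/n$, and by concavity
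\[
 \frac{\beta^{1/j}-1}{B^{1/j}-1}\ge\frac{\beta-1}{B-1}\ge\frac{N-1}{n-1}.
\]
Therefore $\Phi_j(N,\kappa)\ge(1-Cn^{-1/2})\Phi_j(n,\kappa)$, which proves the
inequality.

To realize the pair, take the finite domain $\{X_1,\ldots,X_n,Y_1\}$ with kernel
matrix $K\oplus(1)$. Fix $1<s<\beta/\delta$, and put $t_1=-\beta/(n\lambda)$ and
$t_2=-s\delta/(n\lambda)>t_1$. There is a smooth convex $\psi$ with
\[
 \psi'(t_1)=1,\quad\psi''(t_1)=0,\quad\psi'(t_2)=s,\quad\psi''(t_2)=n\lambda d.
\]
Let $s_i=1$ on the first block and $s_i=s$ on the second. The function
$\what=\lambda^{-1}\big(k(\cdot,Y_1)-n^{-1}\sum_is_ik(\cdot,X_i)\big)$ equals
$t_1$ on the first block and $t_2$ on the second. Hence $\nabla L_\psi(\what)=0$,
and $D$ is as prescribed.
\end{proof}

\section{Proof of Theorem~\ref{thm:eig}}\label{app:eig}

Let $\gamma_t$ be the density of $N(0,tI_p)$. We use two known results.

\begin{proposition}[Reverse hypercontractivity; \citealp{borell82}]
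\label{prop:borell}
Let $Z\sim N(0,I_p)$ and let $f\ge0$ satisfy $\mathbb Ef(Z)<\infty$. Put
$T_tf(x)=\mathbb Ef(tx+\sqrt{1-t^2}\,Z)$. If $q<0<r<1$ and
$0\le t\le\sqrt{(1-r)/(1-q)}$, then
\[
 \big(\mathbb E[(T_tf(Z))^q]\big)^{1/q}\ge\big(\mathbb E[f(Z)^r]\big)^{1/r}.
\]
\end{proposition}

\begin{proposition}[Lattice coverings; \citealp{rogers59}]\label{prop:rogers}
For every $p\ge1$ and $R>0$, there is a lattice $\mathcal L\subset\R^p$ such
that the closed balls of radius $R$ around its points cover $\R^p$, and such
that the volume of one ball is at most $Cp^{3/2}$ times the covolume
$|\mathcal L|$.
\end{proposition}

Rogers obtains the factor $p(\log p)^{O(1)}$, but the weaker form is enough for
us. By rescaling the points, we may take $k(x,x')=\exp(-\|x-x'\|^2/4)$. Put
$\theta=j/(j+1)$, so that the bound to be proved is $\theta^{-(j+1)p/2}$.

\begin{proof}[Proof of the upper bound]
As in the density theorem of \citet{landau67}, we compare the point set with the
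trace of a localization operator. Here the operator is adapted to a test
function.

The functions $g_i=(4\pi)^{p/4}\gamma_1(\cdot-X_i)$ in $L^2(\R^p)$ have Gram
matrix $K$. Hence $\lmax(K)$ is the maximum of $\sum_i\langle\phi,g_i\rangle^2$
over $\|\phi\|_2=1$. Fix such a $\phi$ and define
\[
 V=\gamma_{1-\theta/2}*\phi^2,\qquad J_i=(\gamma_{\theta/2}*V^{-1/j})(X_i).
\]
The function $V$ is positive and bounded, and $\int V=1$. Apply
Proposition~\ref{prop:borell} to $f=\phi(X_i+\cdot)^2$, with $r=1/2$, $q=-1/j$
and $t^2=(1-r)/(1-q)=\theta/2$. Since $T_tf(x)=V(X_i+tx)$, we obtain
$J_i^{-j}\ge\big((\gamma_1*|\phi|)(X_i)\big)^2>0$. Therefore
\begin{equation}\label{eq:borell}
 \langle\phi,g_i\rangle^2\le(4\pi)^{p/2}J_i^{-j}.
\end{equation}

Let $f_i=\sum_l(K^{-1})_{il}\,g_l$. Then $\langle f_i,g_i\rangle=1$, and the
$f_i$ have Gram matrix $K^{-1}$. Let $\Gamma$ be convolution with
$\gamma_{1-\theta}$, and let $A=\Gamma V^{1/j}\Gamma$, where $V^{1/j}$ acts by
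multiplication. We have $\gamma_1=\gamma_{1-\theta}*\gamma_\theta$ and
$\gamma_\theta^2=(4\pi\theta)^{-p/2}\gamma_{\theta/2}$. The Cauchy--Schwarz
inequality with weight $V^{1/j}$ gives
\[
 1=(4\pi)^{p/2}\langle\Gamma f_i,\gamma_\theta(\cdot-X_i)\rangle^2
 \le\theta^{-p/2}\langle f_i,Af_i\rangle\,J_i.
\]
Combining this with \eqref{eq:borell} and summing over $i$, we find
\begin{equation}\label{eq:sum}
 \sum_i\langle\phi,g_i\rangle^2
 \le(4\pi)^{p/2}\theta^{-jp/2}\sum_i\langle f_i,Af_i\rangle^j
 \le(4\pi)^{p/2}\theta^{-jp/2}\,\frac{\Tr A^j}{\lmin(K)^j}.
\end{equation}
For the last step, let $F:\R^n\to L^2$ map the $i$-th unit vector to $f_i$. Then
$\|F\|^2=1/\lmin(K)$, and
$\sum_i\langle f_i,Af_i\rangle^j\le\Tr\big[(F^*AF)^j\big]\le\|F\|^{2j}\Tr A^j$.

It remains to bound the trace. What we need are two elementary cases of the
Kato--Seiler--Simon inequality \citep[Chapter~4]{simon05}, and both follow by
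computing a Hilbert--Schmidt norm. If $j=1$, then $1-\theta=\theta$ and
$\Tr A=\|V^{1/2}\Gamma\|_{\rm HS}^2=\|\gamma_\theta\|_2^2$. If $j=2$, then
$\Gamma^2$ is convolution with $\gamma_\theta$, and
\[
 \Tr A^2=\|V^{1/4}\Gamma^2V^{1/4}\|_{\rm HS}^2
 =\iint\sqrt{V(x)V(x')}\,\gamma_\theta(x-x')^2\,dx\,dx'
 \le\|\gamma_\theta\|_2^2
\]
by the arithmetic-geometric mean inequality. Substituting
$\|\gamma_\theta\|_2^2=(4\pi\theta)^{-p/2}$ into \eqref{eq:sum} proves the bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $\mathcal L$ from Proposition~\ref{prop:rogers} with $R^2=p/(2\theta)$, and
let
$\Lambda=\{x: x^\top\xi\in2\pi\mathbb Z\text{ for all }\xi\in\mathcal L\}$. We
use the standard description of a Toeplitz form by its symbol. Since
$e^{-\|x\|^2/4}=\pi^{-p/2}\int e^{\mathrm i\xi^\top x-\|\xi\|^2}d\xi$, every
finitely supported vector $(v_x)_{x\in\Lambda}$ satisfies
\[
 \sum_{x,x'}v_x\overline{v_{x'}}\,k(x,x')
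 =\frac1{|\mathcal L|}\int_{\R^p/\mathcal L}
 \Big|\sum_xv_xe^{\mathrm i\xi^\top x}\Big|^2s(\xi)\,d\xi,
 \qquad s(\xi)=s_0\sum_{\xi'\in\mathcal L}e^{-\|\xi+\xi'\|^2},
\]
where $s_0=|\mathcal L|\pi^{-p/2}$. The covering property gives
$s\ge s_0e^{-R^2}$ everywhere. By Parseval's identity, every finite subset of
$\Lambda$ has $\lmin(K)\ge s_0e^{-R^2}$. The function $s$ is continuous with
$s(0)>s_0$, and trigonometric polynomials are dense in $L^2(\R^p/\mathcal L)$.
Hence some finite subset has $\lmax(K)\ge s_0$.

By Proposition~\ref{prop:rogers} and Stirling's formula,
\[
 s_0\ge\frac{c\,R^p}{p^{3/2}\,(p/2)!}\ge c\,p^{-2}(e/\theta)^{p/2}.
\]
Since $jR^2=(j+1)p/2$, this subset satisfies
\[
 \lmax(K)\lmin(K)^j\ge s_0^{j+1}e^{-jR^2}
 \ge c\,p^{-2(j+1)}\theta^{-(j+1)p/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

For the KL loss, $D$ is determined by the data. We first describe it in terms of
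\[
 h_i=\sqrt{\frac n\lambda}\cdot\frac1m\sum_{l=1}^mk(X_i,Y_l),\qquad
 i=1,\ldots,n.
\]

\begin{lemma}\label{lem:kl}
The KL estimator exists and has $d_i=u_i^2$, where $u$ is the unique positive
solution of
\begin{equation}\label{eq:u}
 (Ku)_i-1/u_i=h_i,\qquad i=1,\ldots,n.
\end{equation}
The numbers $\kappa_0,\kappa_1,\kappa_2$ depend continuously on $(K,h)$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:u} is the stationarity condition of
$\frac12u^\top Ku-h^\top u-\sum_i\log u_i$. This function is strictly convex and
has compact sublevel sets in $(0,\infty)^n$, so there is exactly one solution.
The Jacobian $K+\diag(u_i^{-2})$ is non-singular, and continuity follows from the
implicit function theorem. Put $r_i=\sqrt{n\lambda}\,u_i$ and
\[
 \what=\frac1\lambda\Big(\frac1m\sum_lk(\cdot,Y_l)
 -\frac1n\sum_ir_ik(\cdot,X_i)\Big).
\]
By \eqref{eq:u}, $\what(X_i)=-1/r_i$. Thus $\psi'(\what(X_i))=r_i$, which gives
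$\nabla L_\psi(\what)=0$, and $\psi''(\what(X_i))=r_i^2=n\lambda u_i^2$.
\end{proof}

\begin{lemma}\label{lem:blocks}
Fix $j\in\{1,2\}$. Suppose that $K$ is block diagonal and that the following
hold.
\begin{enumerate}
\item[(i)] The first block $K'$ has non-negative entries, and $h$ vanishes on
it. Its extreme eigenvalues $\eta\le\beta$ satisfy
$\zeta:=(\beta\eta^j)^{1/(j(j+1))}\ge1$.
\item[(ii)] All other blocks have order one or two, and at least one has order
two. Their off-diagonal entries equal $1-\delta$, where $0<\delta<1$ and
$\delta\asymp(\eta/\beta)^{1/(j+1)}$.
\item[(iii)] On each of these blocks $h_i$ is constant, with
$h_i\asymp\beta^{1/(2j)}$.
\end{enumerate}
Then the KL estimator has $\kappa_j\asymp\beta/\eta$ and
$\kappa_{j-1}\asymp\zeta\beta/\eta$.
\end{lemma}

\begin{proof}
Note that $\eta\le1\le\beta$, and let $l\in\{j-1,j\}$. Equation~\eqref{eq:u}
splits over the blocks. On the first block it says that $D^{1/2}KD^{1/2}$ is
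doubly stochastic, so that $u$ is the scaling of \citet{sinkhorn64}. This matrix
has norm one, and hence so does $K^{1/2}DK^{1/2}$. Therefore the first block of
$H_l$ lies between $K'$ and $2^lK'$.

On any other block, $u_i$ is constant and solves $\tau u_i-1/u_i=h_i$, where
$\tau\in\{1,2-\delta\}$ is the row sum. Hence $h_i/2\le u_i\le h_i+1$. It follows
that $d_i\asymp\beta^{1/j}$ and $d_i\delta\asymp\zeta$. The eigenvalues of $H_l$
on these blocks are
\[
 \tau(1+d_i\tau)^l\asymp\beta^{l/j}\qquad\text{and}\qquad
 \delta(1+d_i\delta)^l\asymp\delta\zeta^l\asymp\eta\zeta^{l-j},
\]
the second occurring on blocks of order two. Altogether,
$\lmax(H_l)\asymp\beta$ and $\lmin(H_l)\asymp\eta\zeta^{l-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
For the upper bounds, assume $\rho_j>1$ and use the notation \eqref{eq:params}.
Let $S=\{i:z_i\le2y\}$, and let $K_S$ be the corresponding principal submatrix.
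Lemma~\ref{lem:key}(iii) gives $\sum_{i\in S}v_i^2\ge1/2$. Parts (i) and (ii)
then give $\lmin(K_S)\ge2^{-j}\eta$ and $\lmax(K_S)\ge\beta/2$. Since $K_S$ is a
Gaussian Gram matrix, part (iv) and Theorem~\ref{thm:eig} yield
\[
 (\rho_j-1)^{j(j+1)}\le\beta\eta^j\le2^{1+j^2}(1+1/j)^{(j+1)p/2}.
\]
As $1+j^2\le j(j+1)$, we obtain $\rho_j\le1+2(1+1/j)^{p/(2j)}$.

For the lower bounds we may assume that $p$ is large, because $\rho_j=1$ when
$n=1$. Take the point set from Theorem~\ref{thm:eig}, and now let $\eta$ and
$\beta$ be the extreme eigenvalues of its Gram matrix. Then
\[
 \zeta=(\beta\eta^j)^{1/(j(j+1))}\ge c\,p^{-2/j}(1+1/j)^{p/(2j)}.
\]
For large $p$ we have $\zeta\ge1$ and $\delta:=(\eta/\beta)^{1/(j+1)}\le1/2$.
The sample $X_1,\ldots,X_n$ consists of this set and two more points whose
kernel value is $1-\delta$.

Let $m=1$, and place $Y_1$ at equal distance from the two extra points. Their
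common kernel value with $Y_1$ can be any number in $(0,(1-\delta)^{1/4}]$.
Since $\beta\le n$ and $\lambda\le1$, we can arrange that $h_i=\beta^{1/(2j)}/2$
at both points. Now translate the two points and $Y_1$ together to infinity. The
pair $(K,h)$ converges to one that satisfies Lemma~\ref{lem:blocks}. By
Lemma~\ref{lem:kl}, we have $\rho_j\ge c\,\zeta$ for a sufficiently distant
translate.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\begin{proof}
Take $j=2$ for (a) and $j=1$ for (b), and let $n$ be large. Put
\[
 \delta=n^{-1/(j+1)},\qquad
 M=\big\lceil n^{(1-1/j)/2}\lambda^{-1/2}\big\rceil.
\]
Then $M\to\infty$ and $M\le2n^{3/4}$. Let $S_0,S_1,\ldots,S_M\subset\R^{n^3}$ be
the vertex sets of regular simplices with $n^3$ vertices each. Choose the side
lengths so that the kernel value between distinct vertices is $1/2$ in $S_0$ and
$1-\delta$ in the other sets. The sets are placed at mutual distance at least
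$\Delta$, to be chosen at the end.

The distribution $P_n$ gives mass $M^{-2/5}/n$ to each of $S_1,\ldots,S_M$ and
the remaining mass to $S_0$, uniformly within each set. The distribution $Q_n$
is uniform on $S_1\cup\cdots\cup S_M$. Each of the following events has
probability tending to one, and these probabilities do not depend on $\Delta$.
\begin{enumerate}
\item All $2n$ sample points are distinct. Every atom has mass at most $n^{-3}$,
so this fails with probability at most $2/n$.
\item The number $T$ of $X_i$ outside $S_0$ lies in $[M^{3/5}/2,\,2M^{3/5}]$.
Indeed, $T$ is binomial with mean $M^{3/5}$.
\item None of $S_1,\ldots,S_M$ contains three of the $X_i$. This fails with
probability at most $M\cdot M^{-6/5}$.
\item One of $S_1,\ldots,S_M$ contains at least two of the $X_i$. Given $T$,
this fails with probability at most $\exp(-T(T-1)/(2M))$, which tends to zero on
the second event.
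\item Each of $S_1,\ldots,S_M$ contains between $n/(2M)$ and $2n/M$ of the
$Y_l$. By Chernoff's bound, this fails with probability at most $2Me^{-n/(8M)}$.
\end{enumerate}

Fix an outcome in all five events and let $\Delta\to\infty$. In the limit, $K$
is block diagonal. Its first block is $\frac12(I_{n-T}+\one\one^\top)$, with
$\eta=1/2$ and $\beta\asymp n$, and $h$ vanishes there. On each other block,
$h_i$ is constant and
\[
 h_i\asymp\sqrt{n/\lambda}\,/M\asymp n^{1/(2j)}.
\]
Lemma~\ref{lem:blocks} applies with $\zeta\asymp n^{1/(j(j+1))}$ and gives
\[
 \kappa_j\asymp n,\qquad\kappa_{j-1}\asymp n^{1+1/(j(j+1))}.
\]
Moreover, $\lmax(K)\asymp n$ and $\lmin(K)\le1\le n\lambda$, so
$\kappa(K/n+\lambda I)\asymp1/\lambda$. By \eqref{eq:kulsif},
$\kappa(H_{\rm KuLSIF})\asymp\kappa_0/\lambda$.

For each $n$ there are finitely many outcomes. By Lemma~\ref{lem:kl}, we can
therefore choose a finite $\Delta=\Delta_n$ so that all these condition numbers
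are within a factor two of their limits on the five events.
\end{proof}

\end{document}
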